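# Near-Optimal Delay in Cognitive Radio Uplinks with Complexity Polynomial in the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats a cognitive radio uplink in which $N$ secondary users (SUs) have individual average delay constraints and share instantaneous and average interference constraints. Ewaisha and Tepedelenlioğlu gave a policy that comes within $O(1/V)$ of the best frame-based priority policy in light traffic, at a cost per frame that is exponential in $N$. We give two policies that meet all constraints, have an $O(1/V)$ gap, and have a cost polynomial in $N$ for each fixed $V$. Both assume known statistics, strict feasibility, and a load below one at the minimum power. The first competes with every non-idling, channel-blind scheduler that uses frame-based power control. Given single-user service statistics, its operation count is $O(N^5)$ and does not depend on the load. The second, for integer rates and finitely many fading levels, competes with all causal policies, including opportunistic ones. The degree of its polynomial depends on $V$, the load and other system parameters. We also show that the per-frame problem behind the first policy cannot be approximated within a factor $1+1/V$ in time polynomial in both the input size and $V$, unless P = NP.

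## I. Introduction

An underlay cognitive radio may use a licensed channel only if the interference at the primary user (PU) stays within agreed limits. Lowering one SU's power protects the PU, but it lengthens that SU's transmissions and delays every packet waiting behind them. Delay guarantees therefore require the powers and the schedule to be chosen together.

Li and Neely [3] handled average delay constraints in a multiclass queue by updating virtual queues once per busy period, with one power level shared by all classes. The general theory of renewal systems [4], [5] reduces such problems to one minimization per frame, but does not make that minimization tractable. The method of [6] allows slot-by-slot control, with a state space exponential in the number of delay-constrained users. When the service laws are fixed, the Gittins rule minimizes weighted delay in the M/G/1 queue [7], [9]. Joint design of service depth and priorities is studied in [13]. Approximation schemes for choosing speeds together with an order are known for a finite set of deterministic jobs [10]–[12].

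The closest work is that of Ewaisha and Tepedelenlioğlu [1] (see also [2]), whose model we adopt. Theorem 2 of [1] states that, in light traffic, their DOAC policy has a sum delay within $O(1/V)$ of the optimum, where $V$ is a control parameter. That optimum is over policies that fix a priority list and a vector of power parameters in each frame. DOAC uses $O(MN2^N)$ operations per frame, where $M$ is the length of a one-dimensional power search. The authors identify lower complexity as a difficult problem, and their fast alternative is supported by simulation only.

Assuming strict feasibility and the minimum-power condition (2), our contributions are as follows.

i) We obtain an $O(1/V)$ gap with $O(N^5)$ operations and single-user evaluations per frame, for fixed $V$ and a fixed power range. The count is uniform in the load, and the benchmark may change its priorities in every slot (Theorem 1).

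ii) For integer rates and finitely many fading levels, we obtain the same gap against all causal policies. The cost is polynomial in $N$ when $V$ and three system parameters are fixed (Theorem 2).

iii) We prove that the per-frame problem in i), and the associated feasibility problem, are NP-hard at inverse-polynomial accuracy (Theorem 3).

The virtual queues and the growing penalty weight come from [3], [4]. Lemma 2 is a discrete-time version of the work-integral argument of Scully, Grosof and Harchol-Balter [8], [9]. Rounding the states of a dynamic program is classical [14], and forced renewals appear in [6]. The new steps are the load-independent approximation in Lemma 3, the choice of block length in Theorem 2, and the hardness reduction.

Section II gives the model and Section III the problem. Section IV presents the policies and theorems, and Section V concludes. Proofs are in the appendices. Vectors are bold, $x^+=\max(x,0)$, $|\mathbf Y|$ is the sum of the entries of $\mathbf Y$, and $1\{\cdot\}$ is an indicator.

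## II. System Model

A base station (BS) serves SUs $1,\dots,N$ over one slotted channel, and at most one SU transmits in a slot. The BS knows the arrival and channel statistics.

### A. Channel and Interference Model

In slot $t$, SU $i$ has gain $\gamma_i^{(t)}$ to the BS and gain $g_i^{(t)}$ to the PU. These pairs are independent across SUs and slots, with a law that depends only on $i$. An SU that is scheduled with *power parameter* $P\in[P_{\min},P_{\max}]$, where $P_{\min}>0$, uses the power

$$P_i^{(t)}=\min\big(I_{\rm inst}/g_i^{(t)},\,P\big).\tag{1}$$

The interference $I^{(t)}=g_i^{(t)}P_i^{(t)}$ therefore never exceeds $I_{\rm inst}$. The SU can send $r(\gamma_i^{(t)}P_i^{(t)})$ bits, where $r\ge0$ is nondecreasing and right-continuous. In [1], $r(x)$ is a multiple of $\log(1+x)$.

### B. Queuing Model

At the start of each slot, SU $i$ receives an $L$-bit packet with probability $\lambda_i>0$, independently of everything else. Queues start empty and are served first-come-first-served. Only a head-of-line (HOL) packet is served in a slot, so at most one packet leaves per slot. Let $Q_i(t)$ be the queue length after the arrivals of slot $t$.

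Let $s_i(P)$ be the number of slots of service that a packet needs under parameter $P$. Put $m_i(P)=\mathbb E\,s_i(P)$ and $\rho_i(P)=\lambda_im_i(P)$. We assume throughout that

$$\delta_0\triangleq1-\sum_i\rho_i(P_{\min})>0.\tag{2}$$

This is the condition by which [1] selects $P_{\min}$, written with exact mean service times. The margin $\delta_0$ may be arbitrarily small. Condition (2) implies $\sum_i\lambda_i<1$.

## III. Problem Statement

### A. Policy Classes

A scheduler is *channel-blind* if it selects the SU without using the gains of the current slot. It may use all past observations, the current queues and private randomness. We consider two classes of policies.

- The class $\mathcal C_F$ divides time into frames, each ending when the last packet in the system departs. A policy fixes a vector $\mathbf P$ of power parameters at the start of each frame. It then uses any channel-blind scheduler that does not idle while a packet waits.
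- The class $\mathcal C_A$ contains all causal policies. In every slot such a policy may observe all gains, and then either stay silent or select any SU and any power parameter.

The priority-list policies of [1] belong to $\mathcal C_F$, and $\mathcal C_F\subset\mathcal C_A$. Service times have geometric tails, and frames in $\mathcal C_F$ are stochastically longest at $P_{\min}$. By (2), each moment of their length is bounded uniformly over the class.

### B. Optimization Problem

In accordance with Little's law, define the running averages

$$W_i(n)=\frac1{\lambda_in}\sum_{t\le n}\mathbb E\,Q_i(t),\qquad I(n)=\frac1n\sum_{t\le n}\mathbb E\,I^{(t)}.\tag{3}$$

Let $\overline W_i$, $\overline I$ and $\overline W_\Sigma$ be the upper limits of $W_i(n)$, $I(n)$ and $\sum_iW_i(n)$. For a class $\mathcal C$, the problem is

$$\text{minimize }\ \overline W_\Sigma\quad\text{subject to}\quad \overline W_i\le d_i\ \ \forall i,\qquad \overline I\le I_{\rm avg}.\tag{4}$$

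Its infimum is $W^*(\mathcal C)$. It is *strictly feasible with margin* $\eta>0$ if some policy in $\mathcal C$ meets all constraints with their right-hand sides multiplied by $1-\eta$. Feasibility forces $d_i\ge1$. We write $D=\sum_id_i$, $d_{\max}=\max_id_i$ and $G=I_{\rm inst}/I_{\rm avg}$. Taking $I_{\rm avg}>I_{\rm inst}$ leaves only the instantaneous interference constraint.

The averages in [1] are taken over frames. Lemma 2 below holds frame by frame, so Theorem 1 also holds under that convention.

## IV. Proposed Power Allocation and Scheduling Algorithms

### A. Satisfying the Delay and Interference Constraints

The *performance vector* of a policy is

$$\mathbf u=(u_0,\dots,u_{N+1})=\big(\overline W_\Sigma/D,\ \overline W_1/d_1,\dots,\overline W_N/d_N,\ \overline I/I_{\rm avg}\big).$$

Both proposed policies work in frames $k=1,2,\dots$ that begin and end with empty queues. Let $T_k$ be the length of frame $k$. With sums over its slots, put

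$$U_i(k)=\frac{\sum_tQ_i(t)}{\lambda_id_i},\qquad U_{N+1}(k)=\frac{\sum_tI^{(t)}}{I_{\rm avg}},\qquad U_0(k)=\sum_{i=1}^N\frac{d_i}{D}U_i(k).$$

Set $Y_0(k)=\sqrt k$. For $1\le l\le N+1$, define the virtual queues

$$Y_l(1)=0,\qquad Y_l(k+1)=\big(Y_l(k)+U_l(k)-T_k\big)^+.\tag{5}$$

Then $\mathbf Y\cdot\mathbf U$ is the total over the frame of the *slot cost*

$$\sum_ic_iQ_i(t)+XI^{(t)},\qquad c_i=\frac{w_i}{\lambda_i},\quad w_i=\frac{Y_0}D+\frac{Y_i}{d_i},\quad X=\frac{Y_{N+1}}{I_{\rm avg}}.\tag{6}$$

Let $\mathbb E_k$ denote expectation given the history before frame $k$.

**Lemma 1.** Let (4) be strictly feasible in $\mathcal C$ with margin $\eta$, and let $V\ge1/\eta$. Suppose that a policy has $\mathbb E_kT_k^4\le C_T<\infty$ and

$$\mathbb E_k[\mathbf Y(k)\cdot\mathbf U(k)]\le\big(\mathbf Y(k)\cdot\mathbf u+|\mathbf Y(k)|/V\big)\,\mathbb E_kT_k\tag{7}$$

for all $k$ and for the vector $\mathbf u$ of every feasible policy in $\mathcal C$. Then

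$$\overline W_i\le d_i\ \ \forall i,\qquad\overline I\le I_{\rm avg},\qquad \overline W_\Sigma\le W^*(\mathcal C)+\frac D{\eta V}.\tag{8}$$

After $n$ slots, the running averages, normalized as in $\mathbf u$, exceed these bounds by at most $4C_0n^{-1/4}$, where $C_0=(N+1)(G+\max_i\lambda_i^{-1})^2C_T$.

*Proof.* See Appendix A.

It remains to achieve (7) with little computation.

### B. Algorithm for Frame-Based Power Control

Fix $\mathbf P$. Let $h_i(\ell)$ be the mean number of slots that SU $i$ needs to send $\ell$ bits. The *index* of a packet of SU $i$ with $\ell$ bits left is $c_i/h_i(\ell)$. It starts at $\theta_i=w_i/\rho_i$ and never decreases. The *index rule* serves the HOL packet of largest index, breaking ties in a fixed order.

For $\theta\ge\theta_i$, let $s_i^\theta$ be the number of slots of service that a packet receives while its index exceeds $\theta$. Define

$$R_i(\theta;P_i)=\begin{cases}\frac12\big(\lambda_i\mathbb E\,s_i^2-\rho_i^2\big),&\theta<\theta_i,\\[2pt] \frac12\lambda_i\mathbb E\big[s_i^\theta(s_i^\theta+1)\big],&\theta\ge\theta_i.\end{cases}\tag{9}$$

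This function vanishes for $\theta\ge c_i$. It is nonincreasing in $\theta$, because $s_i^\theta$ is nonincreasing, $s_i^\theta\le s_i-1$ and $\rho_i^2\le\rho_i$. Also define $e_i(P)=\rho_i(P)\,\mathbb E\min(I_{\rm inst},g_iP)$ and

$$z_{\mathbf P}(\theta)=1-\sum_i\rho_i1\{\theta_i>\theta\},\tag{10}$$

$$\Phi(\mathbf P)=\sum_i\left[\frac{w_i}2+Xe_i(P_i)+\int_0^\infty\frac{R_i(\theta;P_i)}{z_{\mathbf P}(\theta)}\,d\theta\right].\tag{11}$$

**Lemma 2.** Fix $\mathbf P$, weights $w_i>0$ and $X\ge0$. Let a channel-blind scheduler, which may idle, run from empty queues until a stopping time $T$. Suppose that $T$ has finite moments and that the queues are empty at $T$. Then the expected total cost is at least $\Phi(\mathbf P)\,\mathbb ET$. The index rule attains equality.

*Proof.* See Appendix B.

Lemma 2 removes the search over priority lists. The powers remain coupled through the spare capacity $z_{\mathbf P}$, which can be arbitrarily close to zero. Algorithm 1 tries a short list of substitutes for this function, each of which makes (11) separable. Write $\hat z$ for $z_{\mathbf P}$ when all $P_i=P_{\min}$, and put $x_i(P)=\rho_i(P_{\min})-\rho_i(P)\ge0$.

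**Algorithm 1** (accuracy $0<\epsilon\le1/20$). Put $\beta=1+\epsilon$, $K=\lceil\log_\beta(2/\epsilon^2)\rceil$ and $\mathcal P=\{\min(\beta^jP_{\min},P_{\max}):j=0,1,\dots\}$.

1. Loop over $\delta=2^j\mu$, where $j$ is an integer with $0\le j\le\log_2(N+1)$, and $\mu$ is either $\delta_0$ or a positive value $x_i(P)$ with $P\in\mathcal P$.
2. For integers $1\le n\le\epsilon^{-3}$, let $\alpha_n$ be the least $\theta$, if there is one, with $\hat z(\theta)\ge\delta_0+n\epsilon\delta$. Let $\mathcal G$ consist of $0$ and all points $\alpha_n\beta^j$ with $j=0,\dots,K$.
3. Loop over $b_1,\dots,b_K\in\mathcal G\cup\{\infty\}$, with $b_0=0$. Define
$$\zeta(\theta)=\max\Big(\max_{j:\,b_j\le\theta}\delta\beta^j,\ \ \hat z(\theta/\beta)-3\delta/\epsilon\Big).\tag{12}$$
4. Give each pair $(i,P)$ with $P\in\mathcal P$ a cost $f_i(P)$, equal to the bracket in (11) with $\zeta$ in place of $z_{\mathbf P}$. Give it also the vector with entries
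$$\frac{\delta_0+\epsilon\delta}N+x_i(P)+\rho_i(P)1\{\theta_i(P)\le b_j\},\qquad j=0,\dots,K.$$
For an assignment of powers to a set of SUs, the cost is the sum of these costs. Its *signature* is the sum of these vectors, with each entry capped at $\delta\beta^K$.
5. Place the SUs at the leaves of a binary tree with at most $n_0=\lceil\log_2N\rceil+1$ levels. At a leaf, list all powers in $\mathcal P$. At an inner node, combine all pairs of assignments kept by its children. At every node, divide each signature coordinate into geometric cells of ratio $1+\epsilon/(2n_0)$, and keep one cheapest assignment in each product cell.
6. Among all assignments kept at the root in any iteration, return one with the least $\Phi$.

A *single-user evaluation* is the computation of $m_i(P)$, $e_i(P)$, $h_i(\ell)$ or $\int_0^\theta R_i$. These quantities involve one SU in isolation. We count them at unit cost, as [1] does for service-time moments. With integer rates, each is obtained by recursion on $\ell$, in time polynomial in $L$ and the number of fading levels.

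**Lemma 3.** Algorithm 1 returns $\mathbf P$ with $\Phi(\mathbf P)\le(1+12\epsilon)\inf\Phi$, where the infimum is over $[P_{\min},P_{\max}]^N$. It uses $2^{O(K\log K)}N^5|\mathcal P|^2$ arithmetic operations and single-user evaluations.

*Proof.* See Appendix B.

**Index Policy** (frame $k$):

1. The BS forms the weights (6) and runs Algorithm 1 with $\epsilon=1/(20V)$.
2. It applies the index rule with the returned $\mathbf P$ until the frame ends.
3. It updates (5).

**Theorem 1.** Assume (2). Let (4) be strictly feasible in $\mathcal C_F$ with margin $\eta$, and let $V\ge\max(2,1/\eta)$. Then the Index Policy meets all delay and interference constraints, and

$$\overline W_\Sigma\le W^*(\mathcal C_F)+\frac D{\eta V}.$$

It uses $O(N)$ arithmetic operations and single-user evaluations per slot, and

$$2^{O(V\log^2V)}\,N^5\,\big(1+\log(P_{\max}/P_{\min})\big)^2$$

per frame. The implied constants are absolute.

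*Proof.* See Appendix B.

Compared with [1, Theorem 2], the dependence on $N$ is polynomial, the light-traffic hypothesis is absent, and the benchmark is stronger. The factor depending on $V$ is large. For small $N$, one may instead search all of $\mathcal P^N$, which is polynomial in $V$.

The benchmark can be strictly stronger. Take two SUs with $\lambda_i=1/8$, service times of exactly two slots, and slack constraints. Under either priority list, the mean work carried into a slot is $1/6$ for the first SU and $5/8$ for both together. The delays are $2+1/6$ and $(2+5/8)/(3/4)$, with sum $17/3$. By (11), the index rule with $w_1=w_2=1$ achieves the smaller sum $11/2$.

### C. Algorithm for Slot-Based Scheduling and Power Control

Now suppose that $r$ is integer-valued and that each pair $(\gamma_i,g_i)$ takes at most $S$ values. The input lists, for each SU and channel state, the least admissible power that carries $b$ bits, for $1\le b\le L$, whenever one exists. Any other action is dominated by one of these or by silence. Put

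$$\kappa=\frac{\max_i\mathbb E\,s_i(P_{\min})^2}{\delta_0}\ge1,\qquad\epsilon=\frac1{3V},\qquad C_1=\frac{(4\kappa^2+G\kappa)^2d_{\max}}{2\epsilon}+8\kappa.$$

In each frame, scale the weights so that $|\mathbf Y|=1$, and then replace $c_i$ in (6) by $c_i'=c_i+\epsilon/d_{\max}$. For a set of packets with weights $c'_{(1)}\ge c'_{(2)}\ge\cdots$, let $\Psi=\sum_jj\,c'_{(j)}$. This is their least holding cost if one packet leaves in every slot.

The *block problem of length* $H$ starts with empty queues and runs for $H$ slots. It charges the modified slot costs, and then $3\kappa\Psi$ for the remaining packets. If the number of arrivals ever exceeds $4H$, an *overflow* occurs and the problem stops without further charge. Let $\varphi(H)$ be its least expected cost.

**Block Policy** (frame $k$):

1. The BS computes $\varphi(H_j)$ by backward induction for $H_j=5^j\lceil C_1/\epsilon\rceil$ and all integers $0\le j\le15\kappa\ln(3/\epsilon)$. It selects the length $H$ with the least $\varphi(H)/H$.
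2. It follows the optimal rule for $H$ slots, staying silent after an overflow.
3. It then empties the system at $P_{\min}$, using preemptive priorities in decreasing order of $c_i'$. This ends the frame, and the BS updates (5).

**Theorem 2.** Assume (2), integer rates, and at most $S$ channel states per SU. Let (4) be strictly feasible in $\mathcal C_A$ with margin $\eta$, and let $V\ge\max(2,1/\eta)$. Then the Block Policy meets all delay and interference constraints, and

$$\overline W_\Sigma\le W^*(\mathcal C_A)+\frac D{\eta V}.$$

It uses $(2NLS)^{O(H^*)}$ arithmetic operations per frame to compute its rule, where $H^*=d_{\max}(1+G)^2V^{O(\kappa)}$.

*Proof.* See Appendix C.

Here the benchmark may exploit multiuser diversity, adapt its power to the queues, and wait for a weak interference channel. For fixed $V$, $\kappa$, $G$ and $d_{\max}$, it can still be approached in time polynomial in $N$. The degree is too large for practical use.

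### D. Limits on the Complexity

**Theorem 3.** With $V$ written in unary and the other data in binary, both of the following are NP-hard:

(a) finding $\mathbf P$ with $\Phi(\mathbf P)\le(1+1/V)\inf\Phi$, for given weights;

(b) distinguishing instances that priority-list policies make strictly feasible with margin $1/V$ from instances that remain infeasible in $\mathcal C_F$ when all constraints are relaxed by the factor $1+1/V$.

This holds for $L=1$, $r(x)=\lfloor\log_2(1+x)\rfloor$, finitely many fading levels and $\delta_0\ge1/2$.

*Proof.* See Appendix D.

Thus Lemma 3 cannot be made fully polynomial unless P = NP. The reduction uses short packets, so it does not exclude a faster scheme restricted to long ones.

## V. Conclusion

Under strict feasibility and condition (2), an $O(1/V)$ delay gap does not require a search exponential in the number of SUs. With frame-based power control and channel-blind scheduling, the operation count for fixed $V$ is a polynomial of fixed degree and does not grow as the load approaches one. With integer rates and finitely many fading levels, the same gap is attainable against all causal policies. Whether that stronger guarantee also admits a load-independent cost remains open.

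## Appendix A: Proof of Lemma 1

Let $\mathbf u^*$ be the vector of a feasible policy, and let $\mathbf u^s$ be that of a policy with margin $\eta$. Put $p=1/(\eta V)$ and $\mathbf u=(1-p)\mathbf u^*+p\,\mathbf u^s$. By linearity, (7) holds for $\mathbf u$. Every entry of $\mathbf u$ is at most $1-1/V$, and

$$\omega\triangleq u_0+1/V\le\min(1,\,u_0^*+p).$$

At most $T_k$ packets pass through frame $k$, so $U_i(k)\le T_k^2/\lambda_i$. Also $U_{N+1}(k)\le GT_k$. Hence $C_0$ bounds both $\mathbb E_kT_k^2$ and $\mathbb E_k\sum_{l\ge1}(U_l(k)-T_k)^2$. Let $\mathcal L(k)=\frac12\sum_{l\ge1}Y_l(k)^2$. Squaring (5) and applying (7) gives

$$\mathbb E_k[\mathcal L(k+1)-\mathcal L(k)]+\sqrt k\;\mathbb E_k[U_0(k)-\omega T_k]\le C_0.\tag{13}$$

Let $k_n\le n$ be the frame containing slot $n$. The event $\{k\le k_n\}$ is known at the start of frame $k$, so (13) may be summed over $k\le k_n$. Moreover,

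$$\mathbb E\sum_{k\le k_n}T_k\le n+\mathbb E\max_{k\le n}T_k\le n+\sqrt{C_0n}.$$

Summing (13) and using $U_0\ge0$ gives $\mathbb E\,\mathcal L(k_n+1)\le3C_0n^{3/2}$. For $l\ge1$, (5) then yields

$$\mathbb E\sum_{k\le k_n}U_l(k)\le\mathbb E\sum_{k\le k_n}T_k+\mathbb E\,Y_l(k_n+1)\le n+4C_0n^{3/4}.$$

Next divide (13) by $\sqrt k$ before summing. The terms in $\mathcal L$ have a nonnegative total, by summation by parts. Therefore

$$\mathbb E\sum_{k\le k_n}U_0(k)\le\omega n+3C_0\sqrt n.$$

These frames cover slots $1,\dots,n$. Dividing by $n$ and taking the infimum over $\mathbf u^*$ proves the lemma. ∎

## Appendix B: Proof of Theorem 1

### A. Proof of Lemma 2

Attach to every packet an independent sequence of channel pairs, and reveal one pair each time the packet is served. For a channel-blind scheduler this leaves the law of the system unchanged. It also makes $s_i$ and $s_i^\theta$ functions of the packet's own sequence.

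Fix $\theta$, and call a packet *urgent* if its index exceeds $\theta$. Define the following quantities.

- $A(t)$ is the total service time of the urgent arrivals in slot $t$. Its mean is $\sigma=1-z_{\mathbf P}(\theta)$, and its variance is $2\sum_{i:\,\theta_i>\theta}R_i(\theta)$.
- $Z(t)$ is the remaining service time of urgent packets at the end of slot $t$, and $\tilde Z(t)=Z(t-1)+A(t)$.
- $\chi(t)$ indicates that an urgent packet is served.
- $F(t)$ is the remaining service time of a packet that becomes urgent through service in slot $t$, and is zero if there is none.

Then $Z=\tilde Z-\chi+F$ and $\chi F=0$, so

$$Z(t)^2-Z(t-1)^2=2Z(t-1)A+A^2-2\tilde Z+\chi+F^2+2\tilde Z(1-\chi+F).$$

Sum over $t\le T$. The left side telescopes to zero, and $\sum\chi=\sum A+\sum F$. All terms are bounded by polynomials in $T$, and so are integrable.

The event $\{T\ge t\}$ and the variable $Z(t-1)$ are independent of the arrivals of slot $t$ and their sequences. Consequently $\mathbb E\sum A=\sigma\,\mathbb ET$, $\mathbb E\sum A^2=\mathbb EA^2\,\mathbb ET$, and

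$$\mathbb E\sum Z(t-1)A=\sigma\Big(\mathbb E\sum\tilde Z-\sigma\,\mathbb ET\Big),\qquad \mathbb E\sum(F+F^2)=2\,\mathbb ET\sum_{i:\,\theta_i\le\theta}R_i(\theta).$$

Rearranging gives

$$\mathbb E\sum\tilde Z=\left(\frac\sigma2+\frac{\sum_iR_i(\theta)}{z_{\mathbf P}(\theta)}\right)\mathbb ET+\frac{\mathbb E\sum\tilde Z(1-\chi+F)}{z_{\mathbf P}(\theta)}.\tag{14}$$

The last term is nonnegative. A HOL packet has the largest index in its queue, so under the index rule $\tilde Z>0$ implies $\chi=1$ and $F=0$. The last term then vanishes.

Given the scheduler's information, a packet with $\ell$ bits left contributes $h_i(\ell)$ to the mean of $\tilde Z(t)$ exactly when $\theta<c_i/h_i(\ell)$. Its contribution integrates over $\theta$ to $c_i$. Hence the left side of (14) integrates to $\mathbb E\sum_t\sum_ic_iQ_i(t)$. Also $\int\sigma\,d\theta=\sum_i\rho_i\theta_i=\sum_iw_i$.

Finally, Wald's identity shows that a packet of SU $i$ causes expected interference $m_i\,\mathbb E\min(I_{\rm inst},g_iP_i)$. A second application shows that the expected total interference is $\mathbb ET\sum_ie_i(P_i)$. ∎

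### B. Proof of Lemma 3

*Step 1: rounding the powers.* Let $\mathbf P\le\mathbf P'\le\beta\mathbf P$. Then $e_i(P_i')\le\beta e_i(P_i)$.

To compare delays, let the system with $\mathbf P'$ simulate one frame of the index rule for $\mathbf P$, using the same arrivals and channel sequences. It serves the packet that the simulation serves. If that packet has already left, it idles and draws the channel pair privately. Every packet leaves no later than in the simulation. Lemma 2, with $X=0$ and $T$ the simulated frame length, shows that the delay part of $\Phi$ does not increase.

So $\Phi(\mathbf P')\le\beta\Phi(\mathbf P)$. A minimizer $\mathbf P^*$ over $\mathcal P^N$ therefore has $\Phi(\mathbf P^*)\le\beta\inf\Phi$.

*Step 2: comparison with minimum power.* Let $\hat\theta_i=\theta_i(P_{\min})\le\theta_i$ and $x=\sum_ix_i(P_i)$. From (10),

$$z_{\mathbf P}(\theta)=\delta_0+\sum_i\big[x_i+\rho_i1\{\theta_i\le\theta\}\big].$$

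If $\theta_i>a\hat\theta_i$ with $a>1$, then $x_i>(a-1)\rho_i$. Thus

$$\sum_{i:\,\theta_i>a\hat\theta_i}\rho_i\le\frac x{a-1}.\tag{15}$$

Using $\hat\theta_i\le\theta_i$ for the upper bound, and (15) with $a=\beta$ for the lower bound, we get

$$\hat z(\theta/\beta)-x/\epsilon\le z_{\mathbf P}(\theta)\le\hat z(\theta)+x.\tag{16}$$

*Step 3: one substitute is nearly as large as the optimal capacity.* Write $z^*=z_{\mathbf P^*}$. The value $z^*(0)=\delta_0+x^*$ lies between its largest summand and $N+1$ times that summand. Hence some iteration has $\delta\le z^*(0)\le2\delta$, and then $x^*\le2\delta$. Take $b_j$ to be the least $b\in\mathcal G$ with $z^*(b)\ge\delta\beta^j$, or $\infty$ if there is none. We claim that

$$\zeta(\beta\theta)\ge(1-4\epsilon)z^*(\theta)\qquad\text{for all }\theta\ge0.\tag{17}$$

If $\hat z(\theta)\ge\delta/\epsilon^2$, then (12) gives $\zeta(\beta\theta)\ge(1-3\epsilon)\hat z(\theta)$, while (16) gives $z^*(\theta)\le(1+2\epsilon^2)\hat z(\theta)$. This proves (17) in that case.

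Otherwise $z^*(\theta)\le2\delta/\epsilon^2\le\delta\beta^K$. Put $n=\lfloor(\hat z(\theta)-\delta_0)/(\epsilon\delta)\rfloor\le\epsilon^{-3}$, and note that $\alpha_n\le\theta$ when $n\ge1$. There is a point $b\in\mathcal G$ with $b\le\beta\theta$ and $z^*(b)\ge z^*(\theta)-2\epsilon\delta$:

- If $n=0$, take $b=0$. Indeed, $z^*(\theta)-z^*(0)\le\hat z(\theta)-\delta_0<\epsilon\delta$.
- If $n\ge1$ and $\theta\le\alpha_n\beta^K$, take a point of $\mathcal G$ in $[\theta,\beta\theta]$.
- If $n\ge1$ and $\theta>\alpha_n\beta^K$, take $b=\alpha_n\beta^K$. An SU with $\theta_i\in(b,\theta]$ has either $\hat\theta_i\in(\alpha_n,\theta]$ or $\theta_i>\beta^K\hat\theta_i$. SUs of the first kind have total load at most $\hat z(\theta)-\hat z(\alpha_n)<\epsilon\delta$. By (15), those of the second kind have total load at most $2\delta/(\beta^K-1)\le\epsilon\delta$.

Let $j\le K$ be the largest integer with $\delta\beta^j\le z^*(b)$. Then $b_j\le b\le\beta\theta$. Since $z^*(\theta)\ge\delta$,

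$$\zeta(\beta\theta)\ge\min\big(z^*(b)/\beta,\ \delta\beta^K\big)\ge(1-3\epsilon)z^*(\theta).$$

This completes the proof of (17). Substitute $\beta\theta$ for $\theta$ in the integral defining $f_i$, and use the monotonicity of $R_i$. The result is

$$\sum_if_i(P_i^*)\le\frac\beta{1-4\epsilon}\,\Phi(\mathbf P^*).\tag{18}$$

*Step 4: a retained assignment nearly provides that capacity.* Addition and capping preserve coordinatewise ratio bounds. Each level of the tree loses at most a factor $1+\epsilon/(2n_0)$ in each coordinate, and never increases the cost. By induction, the root keeps some $\mathbf P$ with $\sum_if_i(P_i)\le\sum_if_i(P_i^*)$ whose signature is within a factor $\beta$ of that of $\mathbf P^*$, in both directions.

Entry $j$ of a root signature is $\min(z_{\mathbf P}(b_j)+\epsilon\delta,\ \delta\beta^K)$. Since $\beta(2+\epsilon)<3<\beta^K$, entry $0$ gives $x\le z_{\mathbf P}(0)\le3\delta$. For finite $b_j$, entry $j$ gives

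$$z_{\mathbf P}(b_j)\ge\delta\beta^{j-1}-\epsilon\delta\ge(1-2\epsilon)\delta\beta^j.$$

Together with (16) and the monotonicity of $z_{\mathbf P}$, these bounds give $z_{\mathbf P}\ge(1-2\epsilon)\zeta$ everywhere. By (18) and Step 1,

$$\Phi(\mathbf P)\le\frac{\beta^2}{(1-2\epsilon)(1-4\epsilon)}\inf\Phi\le(1+12\epsilon)\inf\Phi.$$

*Step 5: operation count.* There are $O(N|\mathcal P|\log 2N)$ values of $\delta$. For each there are $(|\mathcal G|+1)^K=2^{O(K\log K)}$ choices of the $b_j$.

Signature entries lie in $[\epsilon\delta/N,\ \delta\beta^K]$, so each has $O(\epsilon^{-1}\log^2(N/\epsilon))$ cells. Since $(\ln y)^n\le n!\,y$ for $y\ge1$, a node keeps at most $2^{O(K\log K)}N$ assignments. All merges in one iteration therefore cost $2^{O(K\log K)}N^3$.

The functions $\zeta$ and $z_{\mathbf P}$ have $O(N+K)$ steps. Thus all the $f_i$ take $O(N|\mathcal P|(N+K))$ evaluations, and each value of $\Phi$ takes $O(N^2)$. Multiplying by the number of iterations gives the stated bound. ∎

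### C. Completion of the Proof

Fix $\mathbf Y$ and a policy in $\mathcal C_F$ with performance vector $\mathbf u$. Apply Lemma 2, conditionally on the past, to each frame that starts by slot $n$. These frames have expected total cost at least $n\inf\Phi$. Frame costs have bounded second moments, so the part after slot $n$ has expectation $O(\sqrt n)$. Hence

$$\mathbf Y\cdot\mathbf u\ge\inf\Phi.\tag{19}$$

For a feasible policy we also have $\mathbf Y\cdot\mathbf u\le|\mathbf Y|$. By Lemmas 2 and 3, the Index Policy satisfies

$$\mathbb E_k[\mathbf Y\cdot\mathbf U]=\Phi(\mathbf P)\,\mathbb E_kT_k\le\big(\mathbf Y\cdot\mathbf u+|\mathbf Y|/V\big)\mathbb E_kT_k.$$

Lemma 1 now gives (8). The operation count follows from $K=O(V\log V)$ and $|\mathcal P|=O(V(1+\log(P_{\max}/P_{\min})))$. ∎

## Appendix C: Proof of Theorem 2

We verify (7) with $|\mathbf Y|=1$. All costs below use the weights $c_i'$, which can only increase them. Since $d_i\ge1$, we have $\sum_i\lambda_ic_i'\le1+\epsilon\le2$. The interference cost of a slot is at most $G$. Fix a feasible policy in $\mathcal C_A$ with vector $\mathbf u$. Its long-run average cost is at most $J\triangleq\mathbf Y\cdot\mathbf u+\epsilon\le2$.

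*Step 1: the cost of emptying the system.* Suppose that Step 3 of the policy starts with $Q$ packets and lasts $T'$ slots. Put $\mu_2=\kappa\delta_0$, which bounds the first two moments of every remaining service time. Wald's identity gives $\mathbb ET'\le\kappa Q$.

Consider the SUs with $c_i'>\theta$. Let $n_\theta$ be their initial number of packets and $\lambda_\theta$ their total arrival rate. Define their work processes $A$, $Z$ and $\tilde Z$ as in Appendix B. These SUs have priority, so $Z=(\tilde Z-1)^+$. Square this relation and sum over the $T'$ slots. Using $\mathbb EA\le1-\delta_0$ and

$$\sum1\{\tilde Z>0\}=Z(0)+\sum A\le Z(0)^2+\sum A^2,$$

we obtain

$$\delta_0\,\mathbb E\sum\tilde Z\le\mathbb EZ(0)^2+\mathbb EA^2\,\mathbb ET'\le\mu_2n_\theta^2+2\mu_2\lambda_\theta\kappa Q.$$

The number of their packets is at most $\tilde Z$. Also $\int n_\theta^2\,d\theta\le2\Psi$ and $\int\lambda_\theta\,d\theta\le2$. So the expected cost of emptying the system is at most $2\kappa\Psi+(4\kappa^2+G\kappa)Q$. Since $\Psi\ge\epsilon Q^2/(2d_{\max})$, the inequality of arithmetic and geometric means bounds this by

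$$3\kappa\Psi+C_1-8\kappa.\tag{20}$$

*Step 2: the cost of overflow.* Let $n_H$ be the number of arrivals in the first $H$ slots, and let $c_H$ be their total weight. On overflow, the uncharged holding cost plus $3\kappa\Psi$ is at most $(H+3\kappa n_H)c_H\le4\kappa n_Hc_H$.

Condition on each arrival in turn, and use $\mathbb Ee^{n_H}\le e^{(e-1)H}$. This gives

$$\mathbb E\big[c_Hn_H1\{n_H>4H\}\big]\le2H\,\mathbb E\big[(n_H+1)1\{n_H\ge4H\}\big]\le2H(4H+1)e^{-2H}\le2.$$

With (20), the whole frame has expected cost at most $\varphi(H)+C_1\le\varphi(H)+\epsilon H$.

*Step 3: finite-horizon lower bounds.* Let $v(H)$ be the least expected cost of $H$ slots from empty queues, with no terminal charge and no overflow rule.

Take any causal policy and any window of $H$ slots. Keep only the packets that arrive in the window, and replace transmissions of older packets by silence. Given the earlier history, this is a causal policy that starts empty. Hence the expected cost incurred in the window for these packets is at least $v(H)$. Applying this to consecutive windows gives $a(H)\triangleq v(H)/H\le J$.

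Now take a policy that attains $v(5H)$. Let $v_1\ge v(H)$ be its expected cost in the first $H$ slots. If $n_H\le4H$, the packets left after slot $H$ incur holding cost at least $\Psi$ in the next $4H$ slots. Later arrivals incur a separate expected cost of at least $4v(H)$. Therefore

$$\big(v_1-v(H)\big)+\mathbb E\big[\Psi1\{n_H\le4H\}\big]\le v(5H)-5v(H).$$

Both terms on the left are nonnegative. Using the first $H$ slots of this policy in the block problem gives

$$\varphi(H)/H\le a(H)+15\kappa\big(a(5H)-a(H)\big).\tag{21}$$

*Step 4: one of the lengths works.* Put $\Delta_j=J+\epsilon-a(H_j)$, so that $\epsilon\le\Delta_j\le3$ for every $j\ge0$. If $\varphi(H_j)/H_j>J+\epsilon$, then (21) gives

$$\Delta_{j+1}<\Big(1-\frac1{15\kappa}\Big)\Delta_j.$$

This cannot hold for all $0\le j\le15\kappa\ln(3/\epsilon)$, since it would force some $\Delta_j$ below $\epsilon$. So the selected length has $\varphi(H)\le(J+\epsilon)H$. By Step 2 and $T_k\ge H$,

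$$\mathbb E_k[\mathbf Y\cdot\mathbf U]\le(J+2\epsilon)H\le(\mathbf Y\cdot\mathbf u+1/V)\,\mathbb E_kT_k.$$

The emptying phase starts with at most $NH$ packets, so (2) bounds $\mathbb E_kT_k^4$ uniformly. Lemma 1 gives (8).

*Step 5: operation count.* A state of the block problem records the slot, the number of arrivals so far, and the owner and remaining bits of at most $4H$ packets. There are at most $(H+1)(4H+1)(NL+1)^{4H}$ states. Each update involves at most $(N+1)^{4H}$ arrival sets without overflow, $S^{4H}$ channel states of backlogged SUs, and $4HL+1$ actions. The largest length tried is at most $d_{\max}(1+G)^2V^{O(\kappa)}$. ∎

## Appendix D: Proof of Theorem 3

We reduce from 3-Partition, which is NP-complete even with unary input [15]. An instance has integers $a_1,\dots,a_N\in(B/4,B/2)$, with $N=3n$, $n\ge2$ and sum $A=nB$. It asks whether they can be split into $n$ groups of sum $B$.

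Write $O^*(\cdot)$ for a bound up to a fixed power of $A$. Let $\tau=A^{-c}$ for a sufficiently large absolute integer $c$.

*Step 1: construction.* For $1\le k,h\le n$, put

$$\nu_k=n/k,\qquad q_k=\nu_k(\nu_k-1),\qquad M_{kh}=\nu_k\nu_h+\min(q_k,q_h),$$

$$b_{ik}=\nu_k+\tau\Big(B\sum_hM_{kh}-\frac{a_i\nu_k}2\Big),\qquad p_{ik}=\frac{2n-b_{ik}}{\nu_k}=2k-1+O^*(\tau).$$

Set $p_{i0}=0$, so that $p_{ik}$ increases with $k$. Let $\Gamma=\tau^{-2}$, $\lambda_i=\tau a_i$, $I_{\rm inst}=1$ and $[P_{\min},P_{\max}]=[\Gamma,\Gamma^n]$. Let $\gamma_i$ be uniform on $\{\Gamma^{-1},\dots,\Gamma^{-n}\}$. Independently, let $g_i=\Gamma^{-k}$ with probability $\tau^2(p_{ik}-p_{i,k-1})$, and $g_i=0$ otherwise. All numbers have polynomial length.

Say that $P$ has *level* $k$ if $\Gamma^k\le P<\Gamma^{k+1}$. At level $k$, the service time is geometric with mean $\nu_k+O^*(\tau^2)$. In particular, $\delta_0\ge1/2$. Also

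$$\tau^{-3}e_i(P)\ge a_i\nu_kp_{ik}=a_i(2n-b_{ik}),\tag{22}$$

with equality up to $O^*(\tau^2)$ when $P=\Gamma^k$.

*Step 2: delays.* Since $L=1$, indices are constant and the index rule is a priority list. Every list arises from an open set of weights, so its delays are the coefficients of the $w_i$ in (11). Number the SUs in priority order. With $z_i=1-\sum_{l\le i}\rho_l$, this gives

$$\overline W_i=\frac12+\frac{2m_i-1-\rho_i}{2z_i}+\frac{\sum_{l<i}\rho_l(2m_l-1-\rho_l)}{2z_{i-1}z_i}.$$

If SU $i$ has level $k_i$, expansion in $\tau$ yields

$$\overline W_i=\nu_{k_i}+\tau a_iq_{k_i}+\tau\sum_{l<i}a_l\big(\nu_{k_i}\nu_{k_l}+q_{k_l}\big)+O^*(\tau^2).\tag{23}$$

*Step 3: proof of (a).* Take $w_i=a_i$ and $X=\tau^{-3}$. Put

$$y_k=\sum_{i:\,k_i=k}a_i-B,\qquad\Lambda=2nA-\frac\tau2B^2\sum_{k,h}M_{kh}.$$

In (23), bound $q_{k_l}$ below by $\min(q_{k_i},q_{k_l})$. Sum with weights $a_i$, use $M_{kk}-2q_k=\nu_k$, and add (22). This gives

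$$\Phi(\mathbf P)\ge\Lambda+\frac\tau2\sum_{k,h}M_{kh}y_ky_h-O^*(\tau^2).\tag{24}$$

Here the index rule serves higher levels first. Thus equality holds up to $O^*(\tau^2)$ when every $P_i=\Gamma^{k_i}$. If a partition exists, it follows that $\inf\Phi\le\Lambda+O^*(\tau^2)$.

If no partition exists, $\mathbf y$ is always a nonzero integer vector with sum zero. Since $q_n=0$ and $q_k-q_{k+1}\ge1/n$,

$$\sum_{k,h}M_{kh}y_ky_h\ge\sum_{k<n}(q_k-q_{k+1})(y_1+\dots+y_k)^2\ge\frac1n.$$

In that case $\inf\Phi\ge\Lambda+\tau/(3n)$. Put $\epsilon=\tau/(24n^2A)$ and $V=2/\epsilon$, which is polynomial in $A$. As $0<\Lambda\le2nA$, a $(1+1/V)$-approximation separates the two cases.

*Step 4: proof of (b).* Define

$$d_i^\circ=\frac1n\sum_k\Big[\nu_k+\tau\Big(B\sum_{h>k}M_{kh}+\frac{B-a_i}2M_{kk}+a_iq_k\Big)\Big],\qquad I^\circ=\frac1n\sum_{i,k}a_i(2n-b_{ik}).$$

These numbers are at least one. Substitution, using $\sum_ia_i=nB$, gives $\sum_ia_id_i^\circ+I^\circ=\Lambda$. Set $d_i=(1+\epsilon)d_i^\circ$ and $I_{\rm avg}=(1+\epsilon)\tau^3I^\circ$.

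Suppose that a partition exists. Assign its groups to the powers $\Gamma^k$ in each of the $n$ cyclic ways. Serve higher levels first, and within groups use either a fixed order or its reverse. In each frame, choose one of these $2n$ configurations with probability inversely proportional to its mean frame length. Each configuration then occupies the same fraction of time. By (22) and (23),

$$\overline W_i=d_i^\circ+O^*(\tau^2),\qquad\tau^{-3}\,\overline I=I^\circ+O^*(\tau^2).$$

The instance is therefore strictly feasible with margin $\epsilon/2=1/V$.

Conversely, suppose that a policy in $\mathcal C_F$ meets the constraints relaxed by $1+1/V$. The argument for (19), applied with the weights of Step 3, gives

$$\inf\Phi\le(1+\epsilon)^2\Lambda\le\Lambda+\frac\tau{4n}.$$

By Step 3, a partition exists. ∎
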